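\documentclass[12pt,twoside]{amsart}
\usepackage{amssymb}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{a4wide}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Dc}{\Delta^{\circ}}
\def\eproof{\mbox{\ }\hfill$\square$}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Dynamically Consistent Robust Rational Inattention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask whether a decision maker who buys information while distrusting her prior will follow her plan once the signal arrives. We assume at least three states, variational ambiguity, a smooth convex information cost with positive marginal cost, and an objective that is convex in the prior. Her updated preference may be any uncertainty-averse preference that depends only on the likelihood of the realized signal. We prove that some such updating rule sustains every optimal plan with a full-support worst-case prior if and only if the cost is uniformly posterior separable, and its potential and the ambiguity index add up to a multiple of negative entropy. The rule is then unique. No divergence ball other than a point or the whole simplex qualifies. With Shannon costs, the only non-affine index that qualifies is a Kullback--Leibler penalty, and the decision maker must then overreact. She raises likelihoods to the power $1+\xi/\lambda$, where $\xi$ is the price of attention and $\lambda$ is the penalty weight. In that model the same rule is consistent over finite horizons with evolving states. Under Bayes's rule, by contrast, a decision maker who can keep learning abandons her optimal static plan after every informative signal.
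\end{abstract}

\maketitle

\section{Introduction}\label{s1}

In models of rational inattention (RI), a decision maker (DM) first buys a signal and then acts on it \citep{Sims,MM}. The two steps are usually solved as one, by choosing the probability of each action in each state. For a Bayesian this is harmless, because she will want to take the action that she planned.

\citet{HMX} and \citet{Melo} let the DM distrust her prior. She chooses the plan that does best against an adversary who picks the prior. The adversary faces a Kullback--Leibler penalty in the first paper, and a general $\phi$-divergence ball or penalty in the second. Both papers solve the problem before the signal arrives. An ambiguity-averse DM, however, need not want to follow her earlier plans, and it is hard to see how she could commit to her use of a private signal. The predictions of these models therefore rest on there being some way of updating under which she complies. \citet[\S6]{Melo} leaves the interaction of updating and costly learning as an open question.

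This paper determines when there is such a way of updating. We let the DM adopt any uncertainty-averse preference after a signal, provided that it depends only on the likelihood of that signal. In particular, it cannot depend on the payoffs or on signals that did not occur. With exogenous information, this restriction is well known to conflict with dynamic consistency under ambiguity. Here consistency is needed only for signals that the DM has chosen optimally. Optimality ties likelihoods to payoffs, and this leaves room for exactly one family of models.

Our first contribution is to identify that family (Theorem~\ref{T1}). We take at least three states, a convex ambiguity index $c$ that allows more than one prior, and a smooth convex information cost $C$ with positive marginal cost. We also keep the convexity in the prior that makes robust RI a saddle-point problem. Consistency is required at optimal plans whose worst-case prior has full support. A consistent rule exists if and only if, for some $\kappa>0$,
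\[
C=\kappa\cdot(\text{mutual information})-\big(\EE[c(\text{posterior})]-c(\text{prior})\big).
\]
The ambiguity index thus determines the whole attention technology up to one number. The rule is unique: it adds $\kappa$ times the expected negative log-likelihood of the signal to the index.

Our second contribution is to apply this to the models in use. No divergence ball other than a point or the whole simplex admits a consistent rule, whichever of our costs it is paired with. Neither does a cost that is evaluated at a fixed prior. In the smooth two-divergence family of \citet{Melo}, only the \emph{double Shannon} model survives, with Shannon cost $\xi$ and Kullback--Leibler weight $\lambda$. There the DM must raise likelihoods to the power
\[
\alpha=1+\xi/\lambda>1 .
\]
This is the overinference rule of \citet{Grether}, with the exponent determined by preferences. With any smaller exponent, including that of Bayes's rule, a DM who can keep learning abandons her plan after every informative signal (Proposition~\ref{P1}).

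Our third contribution concerns learning over time. Throughout the family, the rule remains consistent when information arrives in stages and the DM may re-plan at each stage (Theorem~\ref{T2}). In the double Shannon model, the same exponent works over a finite horizon in which states evolve and may respond to actions (Theorem~\ref{T3}).

\subsection{Related literature}

The tension between ambiguity and dynamic consistency goes back to \citet{EL}. Known responses fix a filtration and make preferences recursive \citep{ES,MMRb}, replace ex ante optimality by consistent planning \citep{Sin}, or restrict or modify the ex ante criterion \citep{Lim,LimPark}. \citet{EJ} and \citet{ACM} study when to stop sampling from a given signal process. We keep the ex ante criterion and let the DM design her signals.

The closest work is \citet{HK07,HK09}. They obtain consistent rules by letting the update depend on the feasible set and on the plan chosen from it. Along an optimal logit plan, our power rule coincides with their \emph{smooth rule} applied to payoffs net of attention costs. We show that endogenous attention can remove the dependence on the decision problem, and we find all the models in which it does. They also show that Bayes's rule is consistent for multiplier preferences when the news is an event in the state space. In robust RI the experiment is trusted and only the prior is doubted, so that result does not apply. \citet{HS05,HS07} study the related gap between robust filtering with and without commitment, for exogenous signals.

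Uniform posterior separability is due to \citet{CDL}. Its equivalence with a chain rule, which we use in one step, appears in \citet{FK} and \citet{BZ}. Here the chain rule is derived from the DM's willingness to obey her signal. Power updating is a standard description of biased inference \citep{Grether,Ben}. It has been obtained from loss functions over beliefs by \citet{BHW}, \citet{DKT} and \citet{Str}, where the exponent is a free parameter. Our model with evolving states builds on \citet{SSM}.

Section~\ref{s2} sets up the model, and Section~\ref{s3} states the characterization. Section~\ref{s4} treats sequential learning and evolving states. Section~\ref{s5} explains the overreaction, and Section~\ref{s6} concludes. Proofs are in Appendix~\ref{Proofs}.

\section{The robust RI model}\label{s2}

The state space $\Theta$ is finite, with $m\ge3$ elements. Let $\Delta$ be the set of priors and $\Dc$ the set of those with full support. Products, powers and logarithms of vectors are taken coordinatewise, and scalars are identified with constant vectors. The Bayesian update of $\nu$ by a likelihood $\ell$ is $B_\ell\nu\triangleq\nu\ell/\ip{\nu}{\ell}$. We write $N(\gamma)\triangleq\ip{\gamma}{\log\gamma}$ for negative entropy and $D(\cdot\|\cdot)$ for the Kullback--Leibler divergence.

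A \emph{decision problem} is a finite set $A$ with payoff vectors $u_a\in\RR^\Theta$. A \emph{plan} is an experiment $P=(p_a)_{a\in A}$, with $p_a\in\RR^\Theta_+$ and $\sum_ap_a=1$, whose signal $a$ recommends action $a$. It is \emph{positive} if all its entries are. Under a prior $\nu$, signal $a$ has probability $q_a\triangleq\ip{\nu}{p_a}$ and posterior $\gamma_a\triangleq B_{p_a}\nu$. Mutual information is $I(P,\nu)=\sum_aq_aN(\gamma_a)-N(\nu)$.

\subsection{Ambiguity and attention}
The DM has an ambiguity index $c$ \citep{MMRa} and an information cost $C(P,\nu)\in[0,\infty]$, defined for every finite signal set. She solves
\begin{equation}\label{prob}
\max_P\ \inf_{\nu\in\Dc:\ c(\nu)<\infty}\ \Phi(P,\nu),\qquad
\Phi(P,\nu)\triangleq\sum_a\ip{\nu p_a}{u_a}-C(P,\nu)+c(\nu).
\end{equation}

\begin{assumption}[Ambiguity]\label{A1}
The index $c:\Delta\to\RR\cup\{\infty\}$ is convex and lower semicontinuous. It is finite at more than one prior, including one with full support.
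\end{assumption}

This covers divergence penalties and, by taking $c$ to be $0$ on a set and $\infty$ elsewhere, divergence balls and the Average Value-at-Risk sets of \citet{Melo}. No smoothness is imposed on $c$.

\begin{assumption}[Attention]\label{A2}
\leavevmode
\begin{enumerate}
\item[(i)] For $\nu\in\Dc$, the cost $C(\cdot,\nu)$ is convex and lower semicontinuous, does not rise under garbling, and is zero on uninformative experiments.
\item[(ii)] $C$ is finite and continuously differentiable at positive $P$ and $\nu\in\Dc$.
\item[(iii)] For positive $P$, the function $c-C(P,\cdot)$ is convex on $\Dc$.
\item[(iv)] Let $P$ be positive, let $\nu\in\Dc$, and let $r\in\RR^\Theta_{++}$ not be proportional to $p_a$. Splitting signal $a$ into two signals with likelihoods $p_a-tr$ and $tr$ raises the cost at a strictly positive rate at $t=0$.
\end{enumerate}
\end{assumption}

Part (iii) holds whenever the cost is concave in the prior. Part (iv) says that further information has a positive marginal cost. The Shannon cost $\xi I$ satisfies the assumption, as do the divergence costs of Corollary~\ref{C3} below.

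A pair $(P,\nu)$ is a \emph{regular solution} if it is a saddle point of \eqref{prob}. That is, $P$ is optimal against $\nu$, and $\nu$ is a full-support worst-case prior for $P$. In the \emph{double Shannon} model, where $C=\xi I$ and $c=\lambda D(\cdot\|\mu)$ with $\xi,\lambda>0$ and $\mu\in\Dc$, every optimal plan is part of a regular solution (see Step~1 in Section~\ref{pfT3}).

\subsection{Updating}
Call a preference on $\RR^\Theta$ \emph{uncertainty averse} if it is complete, transitive, continuous, convex and monotone, with $f+\delta\succ f$ for every $\delta>0$ \citep{CMMM}.

\begin{definition}\label{D1}
An \emph{updating rule} assigns an uncertainty-averse preference $\succsim_\ell$ to each likelihood $\ell\in(0,1)^\Theta$. It is \emph{consistent} if, in every decision problem and at every regular solution $(P,\nu)$,
\[
u_a\succsim_{p_a}u_b\qquad\text{for all $b\in A$ and all $a$ with $p_a\in(0,1)^\Theta$.}
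\]
\end{definition}

The rule may be tailored to $C$ and $c$, and the updated preferences need not be variational. The consistency requirement is weak, since it asks only that the DM not switch actions after the signal. Section~\ref{s4} also lets her acquire more information.

\section{Consistent updating}\label{s3}

\subsection{The characterization}

\begin{theorem}\label{T1}
Let $m\ge3$ and let Assumptions~\ref{A1} and~\ref{A2} hold. A consistent updating rule exists if and only if $c$ is finite on $\Delta$ and there is $\kappa>0$ such that
\begin{equation}\label{main}
C(P,\nu)=\kappa I(P,\nu)-\Big[\sum_aq_ac(\gamma_a)-c(\nu)\Big]\qquad\text{for all $P$ and all $\nu\in\Dc$.}
\end{equation}
In that case the consistent rule is unique, and $\succsim_\ell$ is represented by
\begin{equation}\label{rule}
U_\ell(f)\triangleq\min_{\gamma\in\Delta}\{\ip{\gamma}{f}+c_\ell(\gamma)\},\qquad c_\ell(\gamma)\triangleq c(\gamma)-\kappa\ip{\gamma}{\log\ell}.
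\end{equation}
\end{theorem}

Condition \eqref{main} says that the cost is \emph{uniformly posterior separable}, with a potential $G$ that complements the ambiguity index:
\begin{equation}\label{ups}
C(P,\nu)=\sum_aq_aG(\gamma_a)-G(\nu),\qquad G+c=\kappa N .
\end{equation}
The curvature of $G$ measures the cost of moving beliefs by learning. The curvature of $c$ measures the adversary's cost of moving them. The two must add up to the curvature of entropy.

The proof of necessity starts from the fact that every positive plan and every admissible prior solve some decision problem. By adding actions close to the recommended one, we show that the updated worst-case belief must be the Bayesian update of the ex ante worst-case prior. These beliefs must all support a single preference $\succsim_\ell$, which gives a monotonicity inequality. The inequality rules out hard constraints on the prior. It also makes the marginal cost of a signal independent of the other signals, which gives posterior separability. Finally, likelihoods concentrated on two states show that the difference between two marginal values of $G+c$ depends only on the odds of those states. With three states, only entropy has this property.

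\begin{example}
Let $c(\nu)=\frac\zeta2\sum_\theta(\nu_\theta-\mu_\theta)^2/\mu_\theta$ be the modified $\chi^2$ penalty, and let $\kappa>\zeta/\min_\theta\mu_\theta$. Then $G=\kappa N-c$ is strictly convex, and the cost \eqref{ups} satisfies Assumption~\ref{A2}. So this penalty can be updated consistently, although not under the Shannon cost.
\end{example}

\begin{remark}[Two states]
Three states are needed. With two states and Shannon costs, every $c$ admits a consistent rule. At a regular solution, the logit formula shows that the payoff of a used action is $u_a=\xi\log p_a-w$ for some $w\in\partial c(\nu)$. Since $B_\ell$ is an increasing map of the unit interval, the pairs $(B_\ell\nu,w-\xi\log\ell)$ form a monotone relation on the line. They therefore lie in the subdifferential of a convex index. Under that index $\gamma_a$ is a worst-case belief for $u_a$, and $a$ is optimal at $\gamma_a$.
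\end{remark}

\subsection{Divergence models}
We maintain $m\ge3$ and Assumptions~\ref{A1} and~\ref{A2}.

\begin{corollary}[Ambiguity sets and fixed-prior costs]\label{C1}
If $c$ is the convex indicator of a set $\mathcal B$, a consistent rule exists if and only if $\mathcal B=\Delta$ and $C$ is a multiple of $I$. If $C$ does not depend on $\nu$, no consistent rule exists, whatever $c$ is.
\end{corollary}

The first statement separates the constraint and multiplier formulations. They are linked by Lagrangian duality within one decision problem, but the multiplier varies across problems, and an updating rule must serve them all. The second statement bears on a modeling choice. \citet{Fabbri} evaluates the cost at a fixed prior, whereas \citet{HMX} use the adversary's prior. With variational preferences, the first choice is never consistent.

\begin{corollary}[Shannon costs]\label{C2}
Let $C=\xi I$. A consistent rule exists if and only if $c$ is affine or, up to a constant, $c=\lambda D(\cdot\|\mu)$ with $\lambda>0$ and $\mu\in\Dc$. In the second case the rule keeps $\lambda$ and replaces the benchmark $\mu$ by
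\begin{equation}\label{power}
\mu_\ell(\theta)\propto\mu(\theta)\,\ell(\theta)^\alpha,\qquad\alpha=1+\xi/\lambda .
\end{equation}
\end{corollary}

The composite model of \citet[\S4.1]{Melo} combines the information measure of \citet{Csi}, studied by \citet{BDP}, with a second divergence on the prior:
\begin{equation}\label{comp}
C(P,\nu)=\xi\min_{x\in\Delta(A)}\sum_ax_a\ip{\nu}{\phi_1(p_a/x_a)},\qquad c(\nu)=\zeta\ip{\mu}{\phi_2(\nu/\mu)} .
\end{equation}

\begin{corollary}[The composite model]\label{C3}
Let $\xi,\zeta>0$ and $\mu\in\Dc$. Let $\phi_1$ and $\phi_2$ be twice continuously differentiable on $(0,\infty)$, with $\phi_i(1)=\phi_i'(1)=0$ and $\phi_i''>0$, and extend them to the boundary by limits. Then \eqref{comp} satisfies Assumptions~\ref{A1} and~\ref{A2}. It admits a consistent rule if and only if $C$ is a multiple of $I$ and $c$ is a multiple of $D(\cdot\|\mu)$.
\end{corollary}

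\section{Sequential learning and evolving states}\label{s4}

\subsection{Learning in stages}
Let the cost be given by \eqref{ups}. A \emph{sequential plan} is a finite tree with an action at each leaf. Each node $n$ carries the likelihood $\ell_n\neq0$ of reaching it. The root carries $1$, and the likelihoods of a node's children sum to its own. Each stage is charged \eqref{ups} at the Bayesian update of the adversary's prior. These charges telescope, so a tree costs the same as the experiment formed by its leaves.

At a node with likelihood $\ell$, the DM may discard her plan and choose any continuation. Her \emph{continuation problem} is the robust problem with $c$ replaced by the index $c_\ell$ of \eqref{rule}. This index is infinite at beliefs that charge a state with $\ell(\theta)=0$. Since $c_{\ell\ell'}=(c_\ell)_{\ell'}$, it does not matter whether she updates in stages or all at once.

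\begin{theorem}\label{T2}
Let $\kappa>0$, let $c$ and $G=\kappa N-c$ be continuous and convex on $\Delta$, and let $C$ be given by \eqref{ups}.
\begin{enumerate}
\item[(i)] Suppose that a sequential plan and a prior $\nu\in\Dc$ form a saddle point with value $v$. Then at every node $n$, the planned continuation and the belief $B_{\ell_n}\nu$ form a saddle point of the continuation problem, with value $v-\kappa\log\ip{\nu}{\ell_n}$.
\item[(ii)] Every decision problem has an optimal plan $P$ such that, after each signal with $p_a\ne0$, stopping and taking $a$ is optimal in the continuation problem.
\end{enumerate}
\end{theorem}

Part (ii) includes the problems that have no regular solution. Part (i) also yields a recursion: along the plan, the value $V_n$ at a node satisfies $e^{-V_n/\kappa}=\sum_{n'}e^{-V_{n'}/\kappa}$, where $n'$ ranges over its children.

\subsection{Evolving states}
We now add ambiguity to the dynamic RI model of \citet{SSM}. In each period $t=1,\dots,T$, a state $\theta_t$ is drawn and an action $a_t$ is taken, both from finite sets. Superscripts denote histories. The benchmark law of motion $\mu_t(\theta_t\mid\theta^{t-1},a^{t-1})$ is strictly positive. The DM chooses kernels $p_t(a_t\mid\theta^t,a^{t-1})$, and the adversary chooses kernels $\nu_t(\theta_t\mid\theta^{t-1},a^{t-1})$. The payoff $u(\theta^T,a^T)$ is arbitrary and is received at the end. For $\xi,\lambda>0$, the DM maximizes the worst case of
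\begin{equation}\label{dyn}
\Psi(p,\nu)\triangleq\EE[u]-\xi\sum_{t}I(\theta^t;a_t\mid a^{t-1})+\lambda\sum_t\EE\big[D(\nu_t\|\mu_t)\big],
\end{equation}
where expectations and mutual informations are computed under $(p,\nu)$. A signal that is received before acting can be modeled as a payoff-irrelevant action in an extra period.

After a history $a^t$, let the DM hold a benchmark belief $\beta$ about $\theta^t$. In her \emph{continuation problem}, the adversary chooses a belief $\gamma$ about $\theta^t$ at penalty $\lambda D(\gamma\|\beta)$, and both sides choose their later kernels. The payoff is still $u$, and the costs and penalties are those of the periods after $t$.

\begin{theorem}\label{T3}
Let $p$ be an optimal plan for \eqref{dyn}, and let the DM update by
\begin{equation}\label{filter}
\beta_t(\theta^t)\propto\beta_{t-1}(\theta^{t-1})\,\mu_t(\theta_t\mid\theta^{t-1},a^{t-1})\,p_t(a_t\mid\theta^t,a^{t-1})^{\alpha},\qquad\alpha=1+\xi/\lambda,
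\end{equation}
with $\beta_0=1$. After every history $a^t$ that has positive probability under $(p,\mu)$, the continuation of $p$ is optimal in the continuation problem with benchmark $\beta_t$.
\end{theorem}

The filter \eqref{filter} has the usual prediction step, and only the observation is overweighted. Given the likelihoods of her signals, it makes no reference to payoffs.

\section{Robust overreaction}\label{s5}

In the double Shannon model, an optimal plan and its worst-case prior satisfy
\begin{equation}\label{logit}
p_a=q_ae^{(u_a-H)/\xi},\qquad\nu\propto\mu e^{-H/\lambda},\qquad H\triangleq\xi\log\sum_bq_be^{u_b/\xi}
\end{equation}
\citep{HMX}; this is also the case $T=1$ of Section~\ref{pfT3}. Suppose that after signal $a$ the DM adopts a benchmark proportional to $\mu p_a^{\,k}$. Her worst-case belief for action $a$ is then
\begin{equation}\label{undo}
\gamma'\propto\mu\,p_a^{\,k}\,e^{-u_a/\lambda}\propto\nu\,p_a^{\,k-\xi/\lambda}.
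\end{equation}
An optimal signal points to the states in which the recommended action does well, and pessimism discounts those same states. It cancels $\xi/\lambda$ units of the log-likelihood, and the exponent $k=\alpha$ restores them. Equivalently, the DM applies Bayes's rule but keeps the sunk pointwise information cost $\xi\log(p_a/q_a)$ in her accounts as a state-contingent loss.

\begin{proposition}\label{P1}
In the double Shannon model, suppose that the DM updates her benchmark with an exponent $k<\alpha$ and may acquire more information. Take any decision problem, any optimal plan, and any signal $a$ with $p_a$ nonconstant. After that signal, stopping and taking $a$ is strictly suboptimal.
\end{proposition}

\begin{example}[Finding the best alternative]
There are three states and three alternatives, and $\mu$ is uniform. Alternative $a$ pays $\log2$ in state $a$ and $0$ otherwise. Let $\xi=\lambda=1$. The optimal plan has $p_1=(\frac12,\frac14,\frac14)$, and $\nu=\mu$. After signal $1$, Bayes's rule gives the benchmark $(\frac12,\frac14,\frac14)$. The worst-case belief for alternative $1$ is then uniform, as if she had learned nothing. With $\alpha=2$ the benchmark is $(\frac23,\frac16,\frac16)$, the worst-case belief is $(\frac12,\frac14,\frac14)$, and she stops as planned.
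\end{example}

\section{Final Remarks}\label{s6}

Within the class that we study, a robust RI model can dispense with commitment exactly when its information cost and ambiguity index are complementary in the sense of \eqref{ups}. This singles out the double Shannon model among the smooth divergence models, and it makes overreaction a requirement of consistency in that model. The exponent can be tested. Small bets placed after a signal reveal the updated benchmark, and the weight on self-selected evidence should rise with the price of attention and with distrust of the prior.

The results have limits. The rule is consistent for optimally chosen signals, and we make no claim about imposed ones. The characterization takes ex ante preferences to be variational and does not cover costs with kinks or capacity constraints. With evolving states we have treated only the double Shannon model, with all payoffs remaining at stake until the end.

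\appendix
\section{Proofs}\label{Proofs}

We write $f\equiv f'$ if $f-f'$ is a constant vector. Gradients of functions on $\Delta$ are defined up to constants, and subdifferentials are closed under adding constants. We use the minimax theorem for continuous concave--convex functions on compact convex sets. We also use two facts from \citet[Thms.~7.5 and~10.2]{Rock}. A lower semicontinuous convex function is continuous along segments that start in the relative interior of its domain. If it is finite on a simplex, it is continuous there.

We prove Theorem~\ref{T2} first, since it gives the sufficiency part of Theorem~\ref{T1}.

\subsection{Proof of Theorem \ref{T2}}
A continuation from $\ell$ amounts to an experiment $Q$ with an action $a_z$ for each signal $z$. Under a belief $\gamma$, let $z$ have probability $q_z$ and posterior $\gamma_z$. Since $G+c=\kappa N$, the continuation objective is
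\begin{equation}\label{cont}
\Phi_\ell(Q,\gamma)=\sum_zq_z\big[\ip{\gamma_z}{u_{a_z}}-G(\gamma_z)\big]+\kappa N(\gamma)-\kappa\ip{\gamma}{\log\ell}.
\end{equation}
It is convex in $\gamma$. Indeed, $c(\gamma)-C(Q,\gamma)=\sum_zq_zc(\gamma_z)-\kappa I(Q,\gamma)$, where the sum consists of perspectives of $c$ and $I$ is concave in the prior.

\emph{Part (i).} The plan is optimal against $\nu$, so its leaves attain the concave envelope at $\nu$ of $\max_a\ip{\cdot}{u_a}-G$. Since $\nu$ is interior, the envelope has a supporting linear function $\ip{\cdot}{y}$ there. Thus
\begin{equation}\label{supp}
\ip{\gamma}{u_a}-G(\gamma)\le\ip{\gamma}{y}\qquad\text{for all $\gamma\in\Delta$ and $a\in A$,}
\end{equation}
with equality at the posterior and action of every leaf. By \eqref{cont} with $\ell=1$, the plan yields at most $\ip{\nu'}{y}+\kappa N(\nu')$ against any $\nu'$, with equality at $\nu$. Since $\nu$ is a worst case, it minimizes this bound. Hence $y=v-\kappa\log\nu$.

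Fix a node $n$, and put $\nu_n=B_{\ell_n}\nu$ and $V_n=v-\kappa\log\ip{\nu}{\ell_n}$. By \eqref{cont} and \eqref{supp}, every $Q$ and $\gamma$ satisfy
\[
\Phi_{\ell_n}(Q,\gamma)\le V_n+\kappa D(\gamma\|\nu_n),
\]
with equality when $Q$ is the planned continuation and $\gamma=\nu_n$. So the planned continuation is a best response to $\nu_n$. Its objective is convex in $\gamma$, and at $\nu_n$ it is touched from above by a function with zero derivative. The point $\nu_n$ is relatively interior to the face on which $c_{\ell_n}$ is finite. It is therefore a global minimizer.

\emph{Part (ii).} Replace $(c,\kappa)$ by $(c+\varepsilon N,\kappa+\varepsilon)$, which leaves $G$ unchanged. The minimax theorem gives a saddle point $(P^\varepsilon,\nu^\varepsilon)$ with $\nu^\varepsilon\in\Delta$. In fact $\nu^\varepsilon\in\Dc$, because $\Phi(P^\varepsilon,\cdot)$ is finite and convex while $\varepsilon N$ has slope $-\infty$ in inward directions at the boundary. Merging leaves with the same action does not raise the cost, so this is also a saddle point among sequential plans, and part (i) applies.

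Let $P^\varepsilon\to P$ along a sequence $\varepsilon\downarrow0$. The objectives converge uniformly, so $P$ is optimal. The value of any fixed continuation has the form
\[
\min_{\gamma\in\Delta}\big\{h(\gamma)+(\kappa+\varepsilon)\big(N(\gamma)-\ip{\gamma}{\log\ell}\big)\big\}
\]
with $h$ continuous. This value is continuous in $(\varepsilon,\ell)$ for $\ell\in[0,1]^\Theta\setminus\{0\}$. It is lower semicontinuous because the minimand is jointly so, and upper semicontinuity follows by holding a minimizer fixed. Stopping with $a$ is weakly better than any fixed continuation at $(\varepsilon,p_a^\varepsilon)$, and hence also at $(0,p_a)$.\eproof

\subsection{Three lemmas}
A positive $P$ and a prior $\nu\in\Dc$ correspond smoothly and bijectively to a positive joint distribution $J=(J_a)_a$, where $J_a=\nu p_a$. By Assumption~\ref{A2}(ii), there are continuous vectors $g_a(P,\nu)\in\RR^\Theta$ with
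\[
dC=\sum_a\ip{g_a}{dJ_a}.
\]
In Lemmas~\ref{L1} and~\ref{L2}, Assumptions~\ref{A1} and~\ref{A2} hold and the updating rule is consistent. The plans $P$ and $P'$ are positive and have at least two signals.

\begin{lemma}\label{L1}
Let $\nu\in\Dc$ and $w\in\partial c(\nu)$. Put $\ell=p_a$, $\gamma=B_\ell\nu$ and $f=g_a(P,\nu)-w$. Then $f\succsim_\ell f'$ whenever $\ip{\gamma}{f'}\le\ip{\gamma}{f}$.
\end{lemma}

\noindent\emph{Proof.} Give each action $b$ the payoff $u_b=g_b(P,\nu)-w$. For any $(Q,\nu')$ with joint distribution $J'$,
\[
\Phi(Q,\nu')=\Big[\sum_b\ip{g_b(P,\nu)}{J'_b}-C(Q,\nu')\Big]+\big[c(\nu')-\ip{w}{\nu'}\big].
\]
The first bracket has zero derivative at $(P,\nu)$, and the second is minimized at $\nu$. Since $\Phi(\cdot,\nu)$ is concave and $\Phi(P,\cdot)$ is convex, $(P,\nu)$ is a regular solution.

Fix $d$ with $\ip{\gamma}{d}<0$, and add an action $0$ with payoff $f+\varepsilon d$. We claim that for small $\varepsilon>0$, the pair $(P,\nu)$ with action $0$ unused is still a regular solution. The adversary's problem is unchanged, so we only need to show that $P$ is still a best response.

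For $r\in\RR^\Theta_+$, let $s_r$ be the direction that moves likelihood $r$ from signal $a$ to signal $0$. Let $M(r)$ be the derivative of $C(\cdot,\nu)$ at $P$ in this direction. By convexity, $M$ is sublinear. By monotonicity under garbling, $M\ge0$ and $M(\ell)=0$. Hence $M(r)\ge M(r+\ell)$. On $\RR^\Theta_{++}$ the function $M$ is finite and therefore continuous. The compact set $\{r\in\Delta:\ip{\nu r}{d}\ge0\}$ contains no multiple of $\ell$. By Assumption~\ref{A2}(iv), $M(r+\ell)$ is bounded away from zero on it. For small $\varepsilon$, it follows that
\[
\varepsilon\ip{\nu r}{d}\le M(r)\qquad\text{for all }r\in\RR^\Theta_+ .
\]
Any plan in the enlarged problem can be written as $P+s_r+e$, where the direction $e$ does not involve action $0$. For small $t>0$, concavity gives
\[
\Phi(P+t(s_r+e),\nu)+\Phi(P-te,\nu)\le2\Phi(P+ts_r/2,\nu).
\]
The derivative of $\Phi(\cdot,\nu)$ along $-e$ is zero. So its derivative along $s_r+e$ is at most $\varepsilon\ip{\nu r}{d}-M(r)\le0$. This proves the claim, and consistency gives $f\succsim_\ell f+\varepsilon d$ for all small $\varepsilon>0$.

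Now suppose that $f'\succ_\ell f$ and $\ip{\gamma}{f'}\le\ip{\gamma}{f}$. By continuity, $f'-2\delta\succsim_\ell f$ for some $\delta>0$. Put $d=f'-f-\delta$, so that $\ip{\gamma}{d}<0$. Convexity gives $f+\varepsilon(d-\delta)\succsim_\ell f$. Hence $f+\varepsilon d\succ_\ell f$, a contradiction.\eproof

\begin{lemma}\label{L2}
Let $p_a=p'_{a'}=\ell$, let $\nu,\nu'\in\Dc$, and let $w\in\partial c(\nu)$ and $w'\in\partial c(\nu')$. Then
\begin{equation}\label{mono}
\ip{B_\ell\nu-B_\ell\nu'}{w-w'}\ \ge\ \ip{B_\ell\nu-B_\ell\nu'}{g_a(P,\nu)-g_{a'}(P',\nu')}.
\end{equation}
\end{lemma}

\noindent\emph{Proof.} Let $(f,\gamma)$ and $(f',\gamma')$ be the two pairs given by Lemma~\ref{L1}. Adding a constant to $w'$ does not affect \eqref{mono}, so we may assume that $\ip{\gamma}{f'}=\ip{\gamma}{f}$. Then $f\succsim_\ell f'$. If $\ip{\gamma'}{f}<\ip{\gamma'}{f'}$, then $f'\succsim_\ell f+\delta\succ_\ell f$ for small $\delta>0$, which is impossible. Hence $\ip{\gamma-\gamma'}{f-f'}\le0$, which is \eqref{mono}.\eproof

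\begin{lemma}\label{L3}
Let $m\ge3$, let $F:\Dc\to\RR$ be convex, and choose $y(\nu)\in\partial F(\nu)$ for each $\nu$. Suppose that for all states $i\ne j$,
\[
\nu_i/\nu_j>\nu'_i/\nu'_j\quad\Longrightarrow\quad y_i(\nu)-y_j(\nu)\ge y_i(\nu')-y_j(\nu').
\]
Then $F-\kappa N$ is affine for some $\kappa\ge0$.
\end{lemma}

\noindent\emph{Proof.} For each $s\in\RR$, pick a prior with $\log(\nu_i/\nu_j)=s$, and let $\psi_{ij}(s)$ be the value of $y_i-y_j$ there. Then $\psi_{ij}$ is nondecreasing. At each of its continuity points $s$, the hypothesis forces $y_i-y_j=\psi_{ij}(s)$ at every prior with log-odds $s$. For distinct $i,j,k$, we obtain
\[
\psi_{ij}(s)+\psi_{jk}(t)=\psi_{ik}(s+t)\qquad\text{for almost all }(s,t)\in\RR^2.
\]
Differentiating in the sense of distributions gives $\psi_{ij}'(s)=\psi_{ik}'(s+t)=\psi_{jk}'(t)$. These three derivatives are therefore one and the same constant. Varying the triple shows that a single constant $\kappa\ge0$ serves all pairs. A monotone function that agrees almost everywhere with an affine function is affine, so there are no discontinuity points. Hence $y(\nu)\equiv\kappa\log\nu+b$ for a fixed vector $b$. Integrating along segments completes the proof.\eproof

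\subsection{Proof of Theorem \ref{T1}}
\emph{Sufficiency.} Suppose that $c$ is finite and \eqref{main} holds. Then $c$ is continuous, and $G=\kappa N-c$ is convex because $C\ge0$. A regular solution is a saddle point among sequential plans, since merging leaves does not raise the cost. By Theorem~\ref{T2}(i), stopping with $a$ is optimal after signal $a$. Stopping with $b$ instead has value $U_{p_a}(u_b)$. So the rule \eqref{rule} is consistent.

\smallskip
\emph{Necessity.} Let a consistent rule be given. When only $\ell$ is specified, we apply the lemmas to the plan $(\ell,1-\ell)$.

\emph{Step 1 ($c$ is finite on $\Dc$).} Let $K$ be the closure of the domain of $c$. Its relative interior lies in $\Dc$, and $c$ has subgradients there. Let $\bar\nu\in K\cap\Dc$, and let $n$ be a zero-sum outward normal to $K$ at $\bar\nu$. Let $\nu^t$ minimize $c(\nu)+\frac t2\|\nu-\bar\nu-n\|^2$. Then
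\[
w^t\triangleq t(\bar\nu+n-\nu^t)\in\partial c(\nu^t).
\]
As $t\to\infty$, the point $\nu^t$ tends to the projection of $\bar\nu+n$ on $K$, which is $\bar\nu$. Apply \eqref{mono} to $\nu^t$ and to a point $\nu$ in the relative interior of $K$, divide by $t$, and let $t\to\infty$. This gives $\ip{B_\ell\bar\nu-B_\ell\nu}{n}\ge0$ for every $\ell$. Now let $\ell$ tend to half the indicator of $\{i,j\}$. We obtain
\begin{equation}\label{normal}
(n_i-n_j)(\bar\nu_i\nu_j-\bar\nu_j\nu_i)\ge0\qquad\text{for all }\nu\in K.
\end{equation}

Suppose that $K$ has dimension less than $m-1$. Take $\bar\nu$ in its relative interior, and take $n\neq0$ such that both $n$ and $-n$ are normals. Then $\nu_i/\bar\nu_i=\nu_j/\bar\nu_j$ whenever $n_i\ne n_j$. Such pairs connect all the states, so $K=\{\bar\nu\}$. This contradicts Assumption~\ref{A1}.

Suppose instead that $K$ has dimension $m-1$ and $K\ne\Delta$. We work in the affine hull of $\Delta$. Then $K$ has a boundary point in $\Dc$. Take an interior point of $K$ so close to it that its nearest boundary point $\bar\nu$ also lies in $\Dc$. A ball inside $K$ touches the boundary at $\bar\nu$, so $K$ has only one supporting hyperplane there. Let $n\neq0$ be its normal. Since $m\ge3$, there are distinct states $i,j,k$ with $n_i\ne n_j$ and $n_i\ne n_k$. By \eqref{normal}, the two distinct hyperplanes $\{\bar\nu_i\nu_j=\bar\nu_j\nu_i\}$ and $\{\bar\nu_i\nu_k=\bar\nu_k\nu_i\}$ both support $K$ at $\bar\nu$. This is a contradiction. Hence $K=\Delta$, and $c$ is finite on $\Dc$.

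\emph{Step 2 (the marginal cost of a signal ignores the other signals).} We claim that
\begin{equation}\label{indep}
p_a=p'_{a'}\quad\Longrightarrow\quad g_a(P,\nu)\equiv g_{a'}(P',\nu)\quad\text{for all }\nu\in\Dc .
\end{equation}
Let $\ell=p_a$, let $c$ be differentiable at $\nu$, and let $e$ be a zero-sum vector. For small $t>0$, define $\nu^t$ by $B_\ell\nu^t=B_\ell\nu+te$. Subgradients of $c$ at $\nu^t$ converge, up to constants, to its gradient at $\nu$. Apply \eqref{mono} with $\nu'=\nu^t$, divide by $t$, and let $t\downarrow0$. We get $\ip{e}{g_a(P,\nu)-g_{a'}(P',\nu)}\ge0$. Since $e$ is arbitrary, \eqref{indep} holds at $\nu$. Points of differentiability are dense and the vectors $g_a$ are continuous, so \eqref{indep} holds everywhere.

\emph{Step 3 (a chain rule).} At a given prior, experiments with the same distribution of posteriors are garblings of each other. For positive experiments we may therefore write $C(\pi)$, where $\pi$ is a finitely supported distribution on $\Dc$ whose mean $\bar\pi$ is the prior. For $t\in(0,1)$ and another such distribution $\sigma$, consider
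\[
C\big(t\pi+(1-t)\sigma\big)-C\big(t\delta_{\bar\pi}+(1-t)\sigma\big).
\]
Move one posterior of $\sigma$, keeping the weights fixed. The two experiments have the same prior, and the signal that is moved has the same likelihood in both. Its component of $J$ changes by the same zero-sum vector in both. By \eqref{indep}, the difference has zero derivative. Moving all the posteriors of $\sigma$ to one fixed point shows that the difference does not depend on $\sigma$. Call it $E(\pi,t)$.

Replacing $\delta_{\bar\pi}$ by $\pi$ in two installments gives $E(\pi,t+t')=E(\pi,t)+E(\pi,t')$ when $t+t'<1$. Since $E\ge0$, it is linear in $t$. Two installments of one half also give $C(\pi)=2E(\pi,\frac12)$. Hence $E(\pi,t)=tC(\pi)$. Replacing one component at a time, we obtain for every finite mixture
\begin{equation}\label{chain}
C\Big(\sum_it_i\pi_i\Big)=C\Big(\sum_it_i\delta_{\bar\pi_i}\Big)+\sum_it_iC(\pi_i).
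\end{equation}

\emph{Step 4 (uniform posterior separability).} For $k>m$, let $S_k=\{\gamma\in\Delta:\gamma\ge1/k\}$. For $\gamma\in S_k$, let $-G_k(\gamma)$ be the cost of the unique distribution on the vertices of $S_k$ with mean $\gamma$. Given $\pi$ on $S_k$, split each of its posteriors into vertices and apply \eqref{chain}. This gives $C(\pi)=\EE_\pi[G_k]-G_k(\bar\pi)$. It follows that $G_{k+1}-G_k$ is affine on $S_k$. After subtracting affine functions, the $G_k$ patch together into a function $G$ on $\Dc$ with
\[
C(\pi)=\EE_\pi[G]-G(\bar\pi).
\]
Since $C\ge0$, the function $G$ is convex. By Assumption~\ref{A2}(ii), the map $\gamma\mapsto G(\gamma)+G(2\nu-\gamma)$ is differentiable at $\gamma=\nu$. A sum of convex functions is differentiable only where each summand is, so $G$ is differentiable on $\Dc$. Consequently
\begin{equation}\label{grad}
g_a(P,\nu)\equiv\nabla G(\gamma_a)-\nabla G(\nu).
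\end{equation}

\emph{Step 5 (entropy).} Let $F=G+c$. Choose $w(\nu)\in\partial c(\nu)$ and put $y(\nu)=\nabla G(\nu)+w(\nu)\in\partial F(\nu)$. With $\gamma=B_\ell\nu$ and $\gamma'=B_\ell\nu'$, inequality \eqref{mono} becomes
\[
\ip{\gamma-\gamma'}{y(\nu)-y(\nu')}\ge\ip{\gamma-\gamma'}{\nabla G(\gamma)-\nabla G(\gamma')}\ge0 .
\]
Letting $\ell$ tend to half the indicator of $\{i,j\}$ gives the hypothesis of Lemma~\ref{L3}. After adding an affine function to $G$, we thus have $G+c=\kappa N$ on $\Dc$. If $\kappa=0$, then $G$ is both convex and concave, so the cost of every positive experiment is zero. This contradicts Assumption~\ref{A2}(iv), so $\kappa>0$.

The convex function $G$ is bounded below on $\Dc$, so $c=\kappa N-G$ is bounded above there. By lower semicontinuity, $c$ is finite on $\Delta$ and hence continuous. We have proved \eqref{main} for positive $P$. Both sides are continuous along the segment from a positive plan to any plan, so \eqref{main} holds for all $P$.

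\smallskip
\emph{Uniqueness.} Fix $\ell$. The function $c_\ell$ is continuously differentiable on $\Dc$, because $G$ is. For $\gamma\in\Dc$, let $\tau_\gamma$ be the vector such that $-\ip{\cdot}{\tau_\gamma}$ is tangent to $c_\ell$ at $\gamma$. Choose $\nu$ with $B_\ell\nu=\gamma$. By \eqref{grad},
\[
g_a-\nabla c(\nu)\equiv\nabla G(\gamma)-\kappa\log\nu\equiv\kappa\log\ell-\nabla c(\gamma)\equiv\tau_\gamma .
\]
Lemma~\ref{L1} therefore gives, for every $t\in\RR$,
\begin{equation}\label{reveal}
\tau_\gamma+t\succsim_\ell h\qquad\text{whenever}\qquad\ip{\gamma}{h}+c_\ell(\gamma)\le t .
\end{equation}

Let $U_\ell(f')<t<U_\ell(f)$. By \eqref{reveal}, $\tau_\gamma+t'\succsim_\ell f'$ for some $\gamma\in\Dc$ and $t'<t$. Given $\eta\in\Dc$, divide the segment from $\gamma$ to $\eta$ into $k$ equal steps $\gamma^0,\dots,\gamma^k$. By \eqref{reveal}, for every $s$,
\[
\tau_{\gamma^{i+1}}+s+e_i\succsim_\ell\tau_{\gamma^i}+s,\qquad e_i\triangleq\ip{\gamma^{i+1}}{\tau_{\gamma^i}}+c_\ell(\gamma^{i+1}).
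\]
Each $e_i$ is a first-order Taylor remainder, so $\sum_ie_i\to0$ as $k\to\infty$. By transitivity and monotonicity, $\tau_\eta+t\succsim_\ell f'$ for all $\eta\in\Dc$.

The set $\{h:h\succsim_\ell f'\}$ is closed, convex and closed upward. If $f$ lay outside it, separation would give $\bar\gamma\in\Delta$ with
\[
\ip{\bar\gamma}{f}<t+\inf_{\eta\in\Dc}\ip{\bar\gamma}{\tau_\eta}=t-c_\ell(\bar\gamma).
\]
The equality holds because a continuous convex function on $\Delta$ is the supremum of its tangents at interior points. This contradicts $U_\ell(f)>t$. Hence $U_\ell(f)>U_\ell(f')$ implies $f\succsim_\ell f'$. By continuity the same holds when $U_\ell(f)=U_\ell(f')$. When the inequality is strict, $f\succ_\ell f-\delta\succsim_\ell f'$ for small $\delta>0$. So $U_\ell$ represents $\succsim_\ell$.\eproof

\subsection{Proof of Corollaries \ref{C1} and \ref{C2}}
An indicator is finite on $\Delta$ only if $\mathcal B=\Delta$, and \eqref{main} then reads $C=\kappa I$. Next, \eqref{main} and the convexity of $c$ give $C(P,\nu)\le\kappa I(P,\nu)$. The right side tends to zero as $\nu$ approaches a vertex. A cost that does not depend on $\nu$ would therefore be zero, contrary to Assumption~\ref{A2}(iv).

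If $C=\xi I$, then \eqref{main} holds exactly when $c-\lambda N$ is affine, where $\lambda=\kappa-\xi$. Convexity of $c$ requires $\lambda\ge0$. If $\lambda>0$, then $c=\lambda D(\cdot\|\mu)$ up to a constant, for some $\mu\in\Dc$. Up to a constant, $c_\ell(\gamma)=\lambda\ip{\gamma}{\log(\gamma/(\mu\ell^{\kappa/\lambda}))}$. This is \eqref{power}, since $\kappa/\lambda=\alpha$.\eproof

\subsection{Proof of Corollary \ref{C3}}
Assumption~\ref{A1} is immediate. Assumption~\ref{A2}(i) follows from the joint convexity, lower semicontinuity and data-processing inequality of $\phi$-divergences; see \citet[Lemma~1]{BDP}. Part (iii) holds because $C$ is a minimum of functions that are linear in $\nu$.

Write $\phi=\phi_1$, and let $P$ be positive. The derivative of $x\phi(p/x)$ in $x$ is $\phi(t)-t\phi'(t)$ with $t=p/x$, which is strictly decreasing in $t$. So the minimizer $x$ in \eqref{comp} is unique and positive. The envelope theorem gives part (ii), together with
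\begin{equation}\label{csg}
g_a-g_b=\xi(y_a-y_b),\qquad y_b\triangleq\phi'(p_b/x_b).
\end{equation}

For part (iv), let $\phi^*$ be the convex conjugate of $\phi$. The first-order condition for $x$ says that $\ip{\nu}{\phi^*(y_b)}$ is the same for all $b$. Bound the cost of the split experiment from below by Fenchel's inequality, using $y_b$ for signal $b$ and $y_a$ for both parts of signal $a$. The resulting bound is $C(P,\nu)$. Keeping the slack on the new signal shows that the cost rises by at least
\[
\xi t\,\inf_{s>0}\ s\,\ip{\nu}{\phi(r/s)+\phi^*(y_a)-y_ar/s}.
\]
The minimand is continuous. It is positive, because $r/s\ne p_a/x_a$ for every $s$. It tends to $\infty$ as $s\to\infty$, and to $\ip{\nu r}{\phi'(\infty)-y_a}>0$ as $s\to0$. This proves part (iv).

Now suppose that a consistent rule exists. Any $\gamma,\gamma'\in\Dc$ are the posteriors of some positive plan $(p,1-p)$. By \eqref{grad} and \eqref{csg},
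\[
\nabla G(\gamma)-\nabla G(\gamma')\equiv\xi\big[\phi'(p/x_1)-\phi'((1-p)/x_2)\big].
\]
If $\gamma_i/\gamma_j>\gamma'_i/\gamma'_j$, then $p(i)>p(j)$, so coordinate $i$ of the right side exceeds coordinate $j$. Lemma~\ref{L3} applied to $G$ shows that $C$ is a multiple of $I$. The index $c$ has its unique minimum, zero, at $\mu$. By Corollary~\ref{C2}, it is a multiple of $D(\cdot\|\mu)$. The converse also follows from Corollary~\ref{C2}.\eproof

\subsection{Proof of Theorem \ref{T3}}\label{pfT3}
\emph{Step 1 (a saddle point).} Write $\bar p=\prod_tp_t$, $\bar\nu=\prod_t\nu_t$ and $\bar\mu=\prod_t\mu_t$, as functions of the path $(\theta^T,a^T)$. The products $\bar p$ and $\bar\nu$ range over compact convex sets, since they are the sequence forms of the two players' strategies. Let $X=\sum_{\theta^T}\bar p\bar\nu$ be the law of $a^T$. Then
\[
\Psi=\sum_{\theta^T,a^T}\bar p\,\bar\nu\,\big[u-\xi\log(\bar p/X)+\lambda\log(\bar\nu/\bar\mu)\big].
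\]
For a law $x$ of $a^T$, let $\Psi_x$ be this expression with $x$ in place of $X$. Then $\Psi_x=\Psi-\xi D(X\|x)\le\Psi$.

The function $\Psi$ is continuous. It is concave in $\bar p$, because $s\log(s/s')$ is jointly convex and $X$ is linear in $\bar p$. It is convex in $\bar\nu$, because $\Psi=\max_x\Psi_x$. So the optimal plan, which we now call $p^*$, forms a saddle point with some $\nu^*$.

We have $\bar\nu^*>0$ on every path with $\bar p^*>0$. Otherwise, mix $\bar\nu^*$ with weight $\varepsilon$ on $\bar\mu$. The penalty then falls by an amount of order $\varepsilon\log(1/\varepsilon)$. The rest of $\Psi$ is finite and convex in $\bar\nu$, so it rises by at most $O(\varepsilon)$. This contradicts the optimality of $\nu^*$.

\emph{Step 2 (fixing the law of actions).} Let $x$ be the law of $a^T$ under $(p^*,\nu^*)$. By Step~1, the law of $a^T$ under $(p^*,\nu)$ is absolutely continuous with respect to $x$ for every $\nu$. The plan $p^*$ maximizes $\Psi_x(\cdot,\nu^*)$, because $\Psi_x\le\Psi$ with equality at $(p^*,\nu^*)$. Along a segment of length $\varepsilon$ from $\bar\nu^*$, we have $D(X\|x)=O(\varepsilon^2)$. Hence $\nu^*$ also minimizes the convex function $\Psi_x(p^*,\cdot)$.

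\emph{Step 3 (the recursion).} Let $x_t(a_t\mid a^{t-1})$ be the conditional laws of $x$, chosen arbitrarily off its support. Starting from $v_T=u$, define $H_t(\theta^t,a^{t-1})$ and $v_{t-1}(\theta^{t-1},a^{t-1})$ by
\[
H_t=\xi\log\sum_{a_t}x_te^{v_t/\xi},\qquad v_{t-1}=-\lambda\log\sum_{\theta_t}\mu_te^{-H_t/\lambda}.
\]
Define the kernels
\[
p^x_t=x_te^{(v_t-H_t)/\xi},\qquad\nu^x_t=\mu_te^{-(H_t-v_{t-1})/\lambda}.
\]
For any plan $p$ whose action histories stay in the support of $x$, telescoping gives
\begin{equation}\label{tele}
\Psi_x(p,\nu)=v_0-\xi\sum_t\EE\big[D(p_t\|p_t^x)\big]+\lambda\sum_t\EE\big[D(\nu_t\|\nu^x_t)\big].
\end{equation}
By \eqref{tele} and Step~2,
\[
v_0\le\Psi_x(p^x,\nu^*)\le\Psi_x(p^*,\nu^*)\le\Psi_x(p^*,\nu^x)\le v_0 .
\]
All of these are therefore equalities. By \eqref{tele} and induction on $t$, we get $p_t^*=p_t^x$ and $\nu_t^*=\nu_t^x$ whenever $x(a^{t-1})>0$. For $T=1$ this is \eqref{logit}.

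\emph{Step 4 (the continuation problem).} Let $a^t$ have positive probability under $(p^*,\mu)$. By Step~1, $x(a^t)>0$. Let $\gamma^*\propto\prod_{s\le t}\nu_s^xp_s^x$ be the conditional law of $\theta^t$ given $a^t$. Since
\[
\sum_{s\le t}(H_s-v_{s-1})=v_t-v_0-\xi\sum_{s\le t}\log(p^x_s/x_s),
\]
and the $x_s$ do not depend on states, we obtain
\begin{equation}\label{gstar}
\gamma^*\propto e^{-v_t/\lambda}\prod_{s\le t}\mu_s\,(p^*_s)^{1+\xi/\lambda}\propto\beta_te^{-v_t/\lambda}.
\end{equation}

We show that the continuation of $p^*$ forms a saddle point with $\gamma^*$ and the continuation of $\nu^*$. A change of plan after $a^t$ changes $\Psi(\cdot,\nu^*)$ by $x(a^t)$ times the change in the continuation objective. So the continuation of $p^*$ is a best response. Against it, the inequality $\Psi\ge\Psi_x$ and the identity \eqref{tele} apply to the remaining periods. They show that any choice $(\gamma,\nu)$ of the adversary yields at least
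\[
\EE_\gamma[v_t]+\lambda D(\gamma\|\beta_t),
\]
with equality at $(\gamma^*,\nu^*)$. By \eqref{gstar}, $\gamma^*$ minimizes this expression. The continuation of $p^*$ is therefore optimal.\eproof

\subsection{Proof of Proposition \ref{P1}}
Since $p_a\ne0$, \eqref{logit} shows that $p_a$ is positive and that
\[
L\triangleq q_a/p_a=\sum_bq_be^{(u_b-u_a)/\xi}.
\]
The vector $L$ is nonconstant, and $\EE_{\gamma_a}[L]=1$. By \eqref{undo}, $\gamma'\propto\gamma_aL^{\alpha-k}$. Since $\alpha>k$, the variables $L$ and $L^{\alpha-k}$ have strictly positive covariance under $\gamma_a$. Hence $\EE_{\gamma'}[L]>1$, and so $\EE_{\gamma'}[e^{(u_b-u_a)/\xi}]>1$ for some $b$.

Let $\mu'\propto\mu p_a^{\,k}$ be the updated benchmark. For $x\in\Delta(A)$, the continuation that takes each action $b'$ with probability proportional to $x_{b'}e^{u_{b'}/\xi}$ guarantees at least
\[
-\lambda\log\EE_{\mu'}\Big[\Big(\sum_{b'}x_{b'}e^{u_{b'}/\xi}\Big)^{-\xi/\lambda}\Big].
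\]
This is because mutual information is at most the average divergence of the plan from $x$. At $x=\delta_a$, the expression equals the value of stopping with $a$. Its derivative there in the direction of $\delta_b$ is $\xi\big(\EE_{\gamma'}[e^{(u_b-u_a)/\xi}]-1\big)>0$.\eproof

\end{document}
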